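\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A short proof of the complexity of the multilevel Monte Carlo method
for the action of a matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the complexity theorem of Acebr\'on, Herrero and
Monteiro. For any fixed real square matrix $A$, vector $u$ and $\beta>0$, their
multilevel Monte Carlo estimator, with suitably prescribed levels and sample
sizes, computes an entry of $e^{\beta A}u$ with root mean square error
$\varepsilon$ at expected cost $\mathcal{O}(\varepsilon^{-2})$. The bias and the
variance between levels, both of order $\Delta t^2$, are obtained from a single
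elementary fact: a symmetric product of matrix exponentials is accurate to
second order. For the variance it suffices to expand a square, because the
three resulting moments are symmetric splittings of one and the same
exponential. The argument uses no case analysis of the paths and no independence
between time steps, and it gives explicit constants.
\end{abstract}

\section{Introduction}

Monte Carlo methods in linear algebra express an entry of the solution as an
average over random paths on the indices of a matrix. The idea goes back to von
Neumann and Ulam, who used it for the inverse \cite{Forsythe}. For the vector
$e^{\beta A}u$, Acebr\'on \cite{Acebron} combined the Strang splitting with a
continuous-time Markov chain. His estimator has a bias of order $\Delta t^2$,
where $\Delta t$ is the time step, and reaches accuracy $\varepsilon$ at cost
$\mathcal{O}(\varepsilon^{-5/2})$.

Acebr\'on, Herrero and Monteiro \cite{AHM} extended the method to arbitrary real
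matrices and placed it in the multilevel framework of Giles
\cite{Giles08,Giles15}. Their main theoretical result is that the cost then
drops to $\mathcal{O}(\varepsilon^{-2})$. They take the order of the bias from
the theory of splitting methods \cite{Jahnke}, and most of their effort goes
into the variance of the difference between two consecutive levels. A first
lemma handles two time steps by separating four kinds of paths. A second lemma
expands the whole functional in powers of $\Delta t$ and adds up the local
contributions as independent centered variables. These contributions are in
general dependent, as the example in Section~\ref{example} shows, so that step
needs a further argument. We know of no later proof of the result.

The purpose of this paper is to show that the variance needs no analysis of its
own. Let $P_l$ and $P_{l-1}$ be the fine and coarse functionals of one path,
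and write
\begin{equation}\label{square}
\E[(P_l-P_{l-1})^2]=\E[P_l^2]-2\,\E[P_lP_{l-1}]+\E[P_{l-1}^2].
\end{equation}
Each of the three moments turns out to be a symmetric splitting of the same
matrix exponential. The estimate that controls the bias therefore puts all three
within $\mathcal{O}(\Delta t^2)$ of a common value, and this value cancels because
$1-2+1=0$. We recover in this way both rates of \cite{AHM} and its complexity
bound, for every real matrix. As in the theorem of Giles invoked there, the
levels and sample sizes are prescribed; rules that estimate them during the run
are not analyzed.

The ingredients are classical. The second order of symmetric splittings is
standard \cite{Strang,HLW}, and so is their link with trapezoidal Feynman--Kac
weights (see \cite{Ferre}). Expressing a second moment through an auxiliary
matrix is familiar from the Ulam--von Neumann method \cite{Ji}. Mean square
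errors of quadratures along Markov paths have been estimated under bounds on
transition densities, for instance in \cite{Ganychenko}. For a jump process one
could also combine the trapezoid inequality for functions of bounded variation
\cite{Cerone} with moments of the number of jumps, but the second-order bias
would then still need its own argument. What we add is the observation about
(\ref{square}), which lets one lemma serve both purposes. We also note that the
cost $\mathcal{O}(\varepsilon^{-2})$ is attained by a different estimator, which
integrates the weight exactly along the path (see
\cite[Theorem 3 and Proposition 6]{Slezak}). That result does not concern the
time-stepping estimator studied here.

The paper is organized as follows. Section~\ref{theory} sets up the
probabilistic representation and the multilevel estimator, and
Section~\ref{algorithm} describes the sampling and its cost.
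Section~\ref{complexity} contains the proof, which uses only elementary
properties of matrices and finite Markov chains. Section~\ref{example} tests
the rates on an example, and a summary closes the paper.

\section{The probabilistic representation and the multilevel estimator}
\label{theory}

\subsection{Probabilistic representation}

Fix a real $n\times n$ matrix $A=(a_{jk})$, a vector $u\neq0$, a number
$\beta>0$ and an index $i$. We want the entry $x_i$ of $x=e^{\beta A}u$.
Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm.
Following \cite{AHM}, put
\[
L_{jk}=-|a_{jk}|\quad(j\neq k),\qquad L_{jj}=\sum_{k\ne j}|a_{jk}|,\qquad
d_j=a_{jj}+L_{jj},
\]
and let $D=\operatorname{diag}(d_j)$ and $T=D-A$. Thus $T$ has diagonal entries
$L_{jj}$ and off-diagonal entries $-a_{jk}$. Our bounds involve the quantities
\[
\lambda=\max_jL_{jj},\qquad \rho=2\beta(d_{\max}-d_{\min}+\lambda),\qquad
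K=e^{\beta d_{\max}}\|u\|,
\]
where $d_{\max}$ and $d_{\min}$ are the largest and smallest $d_j$. Note that
$\|L\|=\|T\|=2\lambda$.

Let $X_t$ be the Markov chain with generator $-L$ and $X_0=i$, which jumps from
$j$ to $k$ at rate $|a_{jk}|$. Let $\phi_t=\pm1$ be the product of the signs of
the entries $a_{jk}$ over its jumps up to time $t$. We write $v(X_t)$ for the
entry of a vector $v$ at the index $X_t$.

The pair $(X_t,\phi_t)$ is also a finite Markov chain. Its generator maps the
function $(j,s)\mapsto sv_j$ to
\[
(j,s)\mapsto\sum_{k\ne j}|a_{jk}|\,\bigl(s\sgn(a_{jk})\,v_k-sv_j\bigr)=-s\,(Tv)_j .
\]
Hence its transition operator at time $h$ maps $sv_j$ to $s\,(e^{-hT}v)_j$,
while that of $X$ alone is $e^{-hL}$. Take $h=\beta/N$ and real numbers
$w_0,\dots,w_N$. The Markov property at the times $kh$ gives
\begin{align}
\E\Bigl[\phi_\beta\,v(X_\beta)\prod_{k=0}^Ne^{w_kd(X_{kh})}\Bigr]
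&=\bigl(e^{w_0D}e^{-hT}e^{w_1D}\cdots e^{-hT}e^{w_ND}v\bigr)_i,\label{signed}\\
\E\Bigl[v(X_\beta)\prod_{k=0}^Ne^{w_kd(X_{kh})}\Bigr]
&=\bigl(e^{w_0D}e^{-hL}e^{w_1D}\cdots e^{-hL}e^{w_ND}v\bigr)_i.\label{unsigned}
\end{align}

\subsection{Multilevel estimator}

Level $l\geq0$ has $N=2^l$ steps of size $h=\Delta t_l=\beta/N$, and its
functional is
\begin{equation}\label{functional}
P_l=\phi_\beta\,u(X_\beta)\,e^{S_l},\qquad
S_l=\frac h2\sum_{k=1}^{N}\bigl[d(X_{(k-1)h})+d(X_{kh})\bigr].
\end{equation}
Given a coarsest level $l_0\ge0$, set $Y_{l_0}=P_{l_0}$ and $Y_l=P_l-P_{l-1}$ for
$l>l_0$, where both terms are evaluated on the same path. For a finest level
$l_*$ and sample sizes $M_l$, the multilevel estimator is
\begin{equation}\label{estimator}
\widehat x_i=\sum_{l=l_0}^{l_*}\frac1{M_l}\sum_{m=1}^{M_l}Y_l^{(m)},
\end{equation}
where the $Y_l^{(m)}$ are copies of $Y_l$, all independent. Its mean telescopes
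to $\E[P_{l_*}]$, so
\begin{equation}\label{mse}
\E[(\widehat x_i-x_i)^2]=(\E[P_{l_*}]-x_i)^2
+\sum_{l=l_0}^{l_*}\frac{\operatorname{Var}[Y_l]}{M_l}.
\end{equation}

\section{The sampling algorithm}\label{algorithm}

A copy of $Y_l$ is produced as in \cite[Algorithm 2]{AHM}. In state $j$, the
path waits for an exponential time of rate $L_{jj}$ (forever if $L_{jj}=0$). It
then moves to $k\neq j$ with probability $|a_{jk}|/L_{jj}$, and the sign is
updated. The sum $S_l$ is updated at every grid point, and $S_{l-1}$ at every
second one. The waiting time may be redrawn at each grid point, since it is
memoryless.

We charge one unit of cost for each time step and one for each jump; for a fixed
matrix, each takes a bounded number of operations. Jumps occur at rate at most
$\lambda$, so the expected cost of one sample at level $l$ is
\begin{equation}\label{cost}
C_l\le 2^l+\beta\lambda\le(1+\beta\lambda)\,2^l .
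\end{equation}

\section{Convergence rates and computational complexity}\label{complexity}

Call a real matrix $B=(b_{jk})$ \emph{dissipative} if
$b_{jj}+\sum_{k\ne j}|b_{jk}|\le0$ for every $j$. Sums and nonnegative multiples
of dissipative matrices are dissipative. Such a matrix satisfies
$\|I+sB\|\le1$ for small $s>0$, and so
$\|e^{tB}\|=\lim_{m\to\infty}\|(I+tB/m)^m\|\le1$ for $t\ge0$.
The following classical estimate is the only approximation result we need.

\begin{lemma}\label{symmetric}
Let $B_1,\dots,B_m$ be dissipative matrices with $B_j=B_{m+1-j}$ for all $j$ and
$\sum_j\|B_j\|\le r$, and let $B=\sum_jB_j$. Then, for every integer $N\ge1$,
\[
\bigl\|\bigl(e^{B_1/N}\cdots e^{B_m/N}\bigr)^N-e^{B}\bigr\|\le\frac{r^3}{3N^2}.
\]
\end{lemma}

\begin{proof}
Put $F(t)=e^{tB_1}\cdots e^{tB_m}$, so that $F(0)=I$ and $F'(0)=B$. By symmetry
$F(t)F(-t)=I$, and differentiating this twice at $0$ gives $F''(0)=B^2$. Thus
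$F(t)$ and $e^{tB}$ agree to second order at $0$. For $t\ge0$ all the
exponentials have norm at most $1$, so by the product rule both functions have
third derivatives of norm at most $r^3$. Taylor's formula yields
$\|F(t)-e^{tB}\|\le r^3t^3/3$. Now take $t=1/N$ and use
$\|U^N-V^N\|\le N\|U-V\|$, which holds whenever $\|U\|,\|V\|\le1$.
\end{proof}

Replacing $A$ by $A-d_{\max}I$ and $u$ by $u/\|u\|$ divides $x$ and every $P_l$
by $K$, and leaves $L$, $T$, $\rho$ and the paths unchanged. In the remaining
proofs of this section we therefore assume
\[
d_{\max}=0,\qquad \|u\|=K=1 .
\]
Then $D$, $-T$ and $-L$ are dissipative, $\rho=\beta(2\|D\|+\|L\|)$, and
$|P_l|\le1$. We begin with the bias.

\begin{lemma}\label{bias}
For every $l\ge0$, \ $|\E[P_l]-x_i|\le\frac13K\rho^3\,4^{-l}$.
\end{lemma}

\begin{proof}
By (\ref{signed}), $\E[P_l]=\bigl((e^{hD/2}e^{-hT}e^{hD/2})^Nu\bigr)_i$. Apply
Lemma~\ref{symmetric} to $\beta D/2,\,-\beta T,\,\beta D/2$. These matrices add
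up to $\beta A$, and their norms add up to at most $\rho$.
\end{proof}

The variance follows in the same way.

\begin{lemma}\label{variance}
For every $l\ge1$, \ $\E[(P_l-P_{l-1})^2]\le\frac{16}3K^2\rho^3\,4^{-l}$.
\end{lemma}

\begin{proof}
Let $N=2^l$, $h=\beta/N$ and $v_j=u_j^2$. Since $\phi_\beta^2=1$, the products
$P_l^2$, $P_lP_{l-1}$ and $P_{l-1}^2$ equal $v(X_\beta)$ times the exponentials
of $2S_l$, $S_l+S_{l-1}$ and $2S_{l-1}$. Each of the $N/2$ coarse steps
contributes to these exponents the values of $d(X)$ at its beginning, middle and
end, with the respective weights
\[
h\,(1,2,1),\qquad h\,(\tfrac32,1,\tfrac32),\qquad h\,(2,0,2).
\]
All three have the form $h\,(a,4-2a,a)$ with $1\le a\le2$. By (\ref{unsigned}),
the corresponding moment is
\[
\Bigl(\bigl(e^{ahD}\,e^{-hL}\,e^{(4-2a)hD}\,e^{-hL}\,e^{ahD}\bigr)^{N/2}v\Bigr)_i .
\]
Apply Lemma~\ref{symmetric}, with $N/2$ in place of $N$, to the five matrices
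$\frac\beta2\bigl(aD,\,-L,\,(4-2a)D,\,-L,\,aD\bigr)$. Whatever the value of $a$,
they add up to $\beta(2D-L)$ and their norms add up to $\rho$. Each moment thus
lies within $4\rho^3/(3N^2)$ of the same number $(e^{\beta(2D-L)}v)_i$. This
number cancels in (\ref{square}), which leaves at most $16\rho^3/(3N^2)$.
\end{proof}

Since $2^{-l}=\Delta t_l/\beta$, these are the two $\mathcal{O}(\Delta t_l^2)$
rates of \cite{AHM}. The local $\mathcal{O}(\Delta t^3)$ estimate of
\cite[Lemma 1]{AHM} is the case $l=1$, $\beta=2\Delta t$ of
Lemma~\ref{variance}. It remains to distribute the samples among the levels,
which we do with a geometric allocation as in \cite{Giles08}.

\begin{theorem}\label{main}
Let $A$ be any real square matrix, $u\neq0$, $\beta>0$ and $l_0\ge0$, and put
$c=\max\{4^{l_0},6\rho^3\}$. For $0<\varepsilon\le K$ choose
\[
l_*=\bigl\lceil\log_4(cK/\varepsilon)\bigr\rceil,\qquad
M_l=\bigl\lceil8c\,(K/\varepsilon)^2\,3^{-l}\bigr\rceil .
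\]
Then, for every index $i$, the estimator (\ref{estimator}) satisfies
$\E[(\widehat x_i-x_i)^2]<\varepsilon^2$, and its expected cost is at most
$28\,c\,(1+\beta\lambda)\,K^2\varepsilon^{-2}$.
\end{theorem}

\begin{proof}
Recall that $K=1$, and note that $l_*\ge l_0$. By Lemma~\ref{bias}, the bias is
at most $\varepsilon/2$. By Lemma~\ref{variance} and $|P_{l_0}|\le1$, we have
$\operatorname{Var}[Y_l]\le c\,4^{-l}$ for all $l\ge l_0$. So (\ref{mse}) is at
most
\[
\frac{\varepsilon^2}4+\frac{\varepsilon^2}8\sum_{l\ge0}\Bigl(\frac34\Bigr)^l
=\frac34\,\varepsilon^2 .
\]
Moreover $2^{l_*+1}\le4\sqrt{c/\varepsilon}\le4c\,\varepsilon^{-2}$, whence
\[
\sum_{l=l_0}^{l_*}M_l\,2^l\le8c\,\varepsilon^{-2}\sum_{l\ge0}\Bigl(\frac23\Bigr)^l
+2^{l_*+1}\le28c\,\varepsilon^{-2}.
\]
The bound on the cost now follows from (\ref{cost}).
\end{proof}

The dimension $n$ does not appear in these constants, although $K$ is
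exponentially large when $\beta d_{\max}$ is large. For comparison, the
classical method averages $\lceil2K^2\varepsilon^{-2}\rceil$ copies of $P_{l_*}$.
It reaches the same accuracy at cost
$\mathcal{O}(\varepsilon^{-2}2^{l_*})=\mathcal{O}(\varepsilon^{-5/2})$.

Other outputs need only a random starting index. For a scalar product $(w,x)$
with $w\ne0$, such as the total communicability of a network, draw $X_0=j$ with
probability $|w_j|/\|w\|_1$ and multiply $P_l$ by $\|w\|_1\sgn w_j$. Conditioning
on $X_0$ shows that Lemmas~\ref{bias} and~\ref{variance}, and hence
Theorem~\ref{main}, hold with $K\|w\|_1$ in place of $K$.

For the whole vector $x$, build the chain and the constants from $A^{\top}$.
Draw $X_0=j$ with probability $|u_j|/\|u\|_1$, and use the vector whose only
nonzero entry, at the index $X_\beta$, is $\|u\|_1\sgn(u_j)\,\phi_\beta e^{S_l}$.
Its scalar product with a vector $v$ is the functional just described for
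$(u,e^{\beta A^{\top}}v)=(x,v)$. Taking all $v$ with entries $\pm1$ bounds the
bias in the $1$-norm, hence in the Euclidean norm. Taking $v=(1,\dots,1)$ gives
the second moments, because both levels use the same index $X_\beta$. So
Theorem~\ref{main} holds for the Euclidean error, with
$K=e^{\beta d_{\max}}\|u\|_1$. In both variants we do not count the
$\mathcal{O}(n)$ work of preparing the initial distribution and storing the
output.

\section{Evaluation on an example}\label{example}

This section is not needed for the proof. It shows that the exponents in
Lemmas~\ref{bias} and~\ref{variance} cannot be improved in general, and that the
gain over the classical method is real. Take
\[
A=\begin{pmatrix}-1&1\\0&1\end{pmatrix},\qquad u=\begin{pmatrix}0\\1\end{pmatrix},
\qquad\beta=1,\qquad i=1,
\]
so that $(d_1,d_2)=(0,1)$ and $x_1=\sinh1$. The path jumps once, at an
exponential time $\tau$ of rate $1$. If $\tau>1$, then $P_l=0$. Otherwise
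$P_l=e^{1-m}$, where $m$ is the midpoint of the time step that contains $\tau$.
The step with midpoint $m$ has probability $2e^{-m}\sinh(h/2)$. Summing over the
midpoints, we find
\[
\E[P_l]=2\sinh(h/2)\sum_me^{1-2m},\qquad
x_1=\int_0^1e^{1-2t}\,dt=\sinh(h)\sum_me^{1-2m}.
\]
Hence $\E[P_l]=x_1/\cosh(h/2)$, and the bias has exact order $h^2$. When
$\tau\le1$, the fine and coarse midpoints differ by $h/2$, so
\[
\E[(P_l-P_{l-1})^2]\ge(1-e^{-1})\,h^2/4 .
\]
Furthermore, $P_l$ vanishes with probability $e^{-1}$ and is at least $1$
otherwise, so $\operatorname{Var}[P_l]\ge e^{-1}(1-e^{-1})$. To reach root mean
square error $\varepsilon$, the classical method therefore needs
$h=\mathcal{O}(\varepsilon^{1/2})$ and at least a constant times
$\varepsilon^{-2}$ samples. Its cost has exact order $\varepsilon^{-5/2}$.

Finally, the contribution of a coarse step to $S_l-S_{l-1}$ is nonzero precisely
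when that step contains $\tau$. For $l\ge2$ these events are disjoint and have
positive probability. The contributions are thus not independent, contrary to
what is used in the proof of \cite[Lemma 2]{AHM}. The statement of that lemma is
nevertheless correct, by Lemma~\ref{variance}.

\section{Conclusion}

The mean of the functional of \cite{AHM} is a symmetric splitting of
$e^{\beta A}$, and the three second moments of two consecutive levels are
symmetric splittings of $e^{\beta(2D-L)}$. One Taylor estimate therefore gives
both the bias and the variance, and two geometric series give the cost
$\mathcal{O}(\varepsilon^{-2})$ for every fixed real matrix. It would be
interesting to know whether the same cancellation simplifies the analysis of
multilevel methods for Feynman--Kac semigroups with unbounded generators, where
Lemma~\ref{symmetric} would have to be replaced by commutator bounds such as
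those of \cite{Jahnke}.

\end{document}
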